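# The Cost of Sequential Aggregation over Arbitrary Coefficient Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle inequalities for aggregation are often derived from cumulative loss bounds that hold for every individual sequence. We determine how much this route can lose. The loss is squared error, the response and the $M$ base estimates are bounded by one but otherwise arbitrary, and the coefficients range over a compact subset $\Lambda$ of the unit $\ell_1$ ball. Let $\Delta_{\rm iid}$ be $n$ times the minimax rate of aggregation from $n$ i.i.d. observations, and let $\Delta_{\rm seq}$ be the minimax regret over $n$ rounds.

For $C\ln n\le\kappa\le n$, the largest value of $\Delta_{\rm seq}$ over all $M$ and $\Lambda$ with $\Delta_{\rm iid}\le\kappa$ is of order $\sqrt{n\kappa}$. Over convex $\Lambda$ it is $\max\{\kappa,\min(\kappa^{3/2},\sqrt n)\}$, up to powers of $\ln n$. For convex sets that are closed under deletion of base estimates, $\Delta_{\rm seq}\le C(1+\Delta_{\rm iid})\ln n$. Exponential weighting attains all three upper bounds. The polynomial gaps already occur with stationary covariates and independent noise. In particular, for each $n$ there is a convex set, with $M$ polynomial in $n$, whose rate is $O(n^{-2/3}\ln n)$ for i.i.d. data but at least $cn^{-1/2}$ for stationary data.

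## 1 Introduction

Suppose that $n$ independent copies of a pair $(X,Y)$ are observed, where $|Y|\le1$, and that $M$ fixed estimates of the conditional mean are available, each bounded by one. As nothing else is assumed about the estimates, we identify $X$ with the vector of their predictions. Thus $X$ takes values in the cube $[-1,1]^M$, and the linear combination with coefficients $\lambda$ is $F_\lambda(x)=\langle\lambda,x\rangle$. Write $f(x)=E(Y\mid X=x)$, and let $\|\cdot\|$ be the $L_2$ norm under the law of $X$.

Let $\Lambda$ be a nonempty compact subset of the unit $\ell_1$ ball $B$. The cost of an oracle inequality over $\Lambda$ with leading constant one is

$$\Delta_{\rm iid}(\Lambda)=n\,\inf_{\widehat F}\sup_P\Big\{E\|\widehat F-f\|^2-\min_{\lambda\in\Lambda}\|F_\lambda-f\|^2\Big\},\tag{1}$$

where $P$ ranges over all laws on $[-1,1]^M\times[-1,1]$. The expression in braces equals $E(Y-\widehat F(X))^2-\min_\lambda E(Y-F_\lambda(X))^2$. A procedure for the cube can be applied to any family of base estimates, so (1) is the worst case over such families.

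In the sequential problem, a forecaster sees $x_t$ and the earlier pairs, predicts $\hat y_t$, and then sees $y_t$. With $C_n(F)=\sum_{t=1}^n(y_t-F(x_t))^2$, the minimax regret is

$$\Delta_{\rm seq}(\Lambda)=\inf\,\sup\Big\{\sum_{t=1}^n(y_t-\hat y_t)^2-\min_{\lambda\in\Lambda}C_n(F_\lambda)\Big\}.\tag{2}$$

The infimum is over measurable forecasters and the supremum is over all sequences in $[-1,1]^M\times[-1,1]$. Averaging the successive prediction rules of a forecaster shows that $\Delta_{\rm iid}\le\Delta_{\rm seq}$, and predicting zero shows that $\Delta_{\rm seq}\le n$.

Bunea and Nobel [3] used this averaging device for the $\ell_1$ ball and the simplex. For the simplex they came within logarithmic factors of the minimax rates of Tsybakov [18], and they observed that cumulative loss bounds also apply to stationary observations. Gerchinovitz and Yu [8] later showed that the minimax regret over $\ell_1$ balls matches the stochastic rates up to logarithms. Gerchinovitz [7] obtained regret bounds of the stochastic order for sparse coefficients.

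Aggregation over a general convex subset of $B$ goes back to Juditsky and Nemirovski [9], and one may ask whether this agreement holds for every $\Lambda$. Rakhlin and Sridharan [15] showed that online regression has the rates found for i.i.d. data by Rakhlin, Sridharan and Tsybakov [16] when the sequential and ordinary entropies have the same growth. For general function classes this hypothesis can fail completely. Thresholds, and the convex class of bounded functions with bounded variation, can be learned from i.i.d. data but have linear regret [13, 6]. These results do not say what happens when the class is specified by a coefficient set and the base estimates are arbitrary.

### 1.1 Overview and Motivation

We compare (1) and (2) with no entropy hypothesis and no restriction on $M$. Call $\Lambda$ *hereditary* if it is closed under setting coordinates to zero. For $C\ln n\le\kappa\le n$ the results are as follows.

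| Coefficient sets | Largest $\Delta_{\rm seq}$ given $\Delta_{\rm iid}\le\kappa$ | Determined up to |
|---|---|---|
| all | $\sqrt{n\kappa}$ | constants |
| convex | $\max\{\kappa,\min(\kappa^{3/2},\sqrt n)\}$ | powers of $\ln n$ |
| convex and hereditary | $\kappa$ | a factor of order $\ln n$ |

The first line shows that aggregation of arbitrary estimates has no analogue of the threshold example. For any sequence of sets $\Lambda_n$, in any dimensions, $\Delta_{\rm iid}=o(n)$ if and only if $\Delta_{\rm seq}=o(n)$.

The second line shows that the rates can nevertheless differ polynomially, even for convex sets. Up to logarithms, this happens only when the i.i.d. rate lies strictly between $n^{-1}$ and $n^{-1/2}$, and the largest ratio is $n^{1/6}$.

The third line accounts for the near optimality found in [3], and extends it from the simplex to every convex hereditary set.

### 1.2 Outline

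Section 2 describes the procedure and states the upper bounds. Section 3 shows that they are sharp and treats stationary covariates. Appendix I contains the cumulative loss bounds, and Appendix II relates $\Delta_{\rm iid}$ to the geometry of $\Lambda$. Appendix III proves Theorems 1 and 2, and Appendix IV proves the results of Section 3.

Throughout, $n\ge8$, and $c,C$ are positive universal constants whose values may change. Absolute values, positive parts and inequalities between vectors are coordinatewise. The symbol $B$ denotes the unit $\ell_1$ ball in any dimension, and $e_j$ is the $j$th coordinate vector.

## 2 Upper Bounds for a Sequential Procedure

The procedure is the progressive mixture rule studied in [4, 3], with clipped predictions and a general prior. Write $[u]$ for the point of $[-1,1]$ nearest to $u$.

### 2.1 Aggregation Procedure: Weights from a Prior

**Given:** A finitely supported probability $\Pi$ on $\mathbb R^M$, and observations $(x_1,y_1),\dots,(x_n,y_n)$.

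**Step 1:** For $0\le t<n$, define probability weights and a pre-estimate by

$$w_t(\theta)\propto\Pi(\theta)\exp\{-C_t([F_\theta])/8\},\qquad G_t=\sum_\theta w_t(\theta)[F_\theta].$$

In the sequential problem, predict $\hat y_{t+1}=G_t(x_{t+1})$.

**Step 2:** In the i.i.d. problem, output $\widehat F=n^{-1}\sum_{t<n}G_t$.

### 2.2 Performance Bounds

From now on put

$$k=1+\Delta_{\rm iid}(\Lambda).$$

Each upper bound on $\Delta_{\rm seq}$ in this section is attained by the procedure above, with a prior that depends only on $n$ and $\Lambda$. We make no claim about the cost of computing it.

**Theorem 1.** *Let $\Lambda\subseteq B$ be nonempty and compact, with $M$ arbitrary.*

*(a) $\Delta_{\rm seq}(\Lambda)\le C\sqrt{n(k+\ln n)}$.*

*(b) If $\Lambda$ is convex, then $\Delta_{\rm seq}(\Lambda)\le C(\ln n)^2\max\{k,\min(k^{3/2},\sqrt n)\}$.*

To remove the dependence on $M$, we measure how nearly all of $\Lambda$ is dominated by a single nonnegative vector. Define

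$$\tau(K)=\min_{\mu\ge0,\ \|\mu\|_1\le e^{16K}}\ \max_{\lambda\in\Lambda}\big\|(|\lambda|-\mu)_+\big\|_1.\tag{3}$$

The next result says that the existence of a good i.i.d. estimator forces good dominating vectors to exist. The priors are built from these vectors.

**Proposition 1.** *If $3\ln n\le K\le n$, then $\min\{2\tau(K)\sqrt{nK},\,K\}\le8k$. If $\Lambda$ is also convex, then $\tau(K)\sqrt{nK}\le16k$.*

For hereditary sets we obtain a formula for both costs. Let

$$S=\max_{\lambda\in\Lambda}\sum_{j=1}^M\min(1,\sqrt n\,|\lambda_j|),\qquad T=1+\sup_{3\ln n\le K\le n}\tau(K)\sqrt{nK}.$$

**Theorem 2.** *Let $\Lambda\subseteq B$ be nonempty, compact and hereditary.*

*(a) $1+S\le Ck$ and $\Delta_{\rm seq}(\Lambda)\le C(1+S)\ln(nM)$.*

*(b) If $\Lambda$ is also convex, then $S+T\le Ck$ and $\Delta_{\rm seq}(\Lambda)\le C(S+T)\ln n$.*

For $\Lambda=B$ one has $S=\min(M,\sqrt n)$, which is the familiar elbow of convex aggregation. Part (a) also covers $\ell_q$ balls with $q<1$, and any constraint that confines the support of $\lambda$ to one of a given family of sets. The factor $\ln n$ in (b) is needed already for $\Lambda=[-1,1]$, where the i.i.d. cost is bounded [12] and the regret is logarithmic [19].

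**Remark.** For responses bounded by $b\ge1$, clip at $b$ and replace $8$ by $8b^2$ in Step 1. The regret bounds are then multiplied by at most $b^2$. If only $Ee^{|Y|}\le L$, truncate the responses at $b=2\ln n$, as in [3]. This changes the excess risk by at most $4bLe^{-b}$. Each regret bound above therefore gives an oracle inequality for such responses, at the price of a factor $C(\ln n)^2$ and an additional term $CL/n$.

## 3 Sharpness of the Bounds

### 3.1 Results

The coefficient sets in this section depend on $n$.

**Theorem 3.** *(a) For every $K\in[\ln n,n]$ there are an integer $M$ and a finite subset $\Lambda$ of the probability simplex in $\mathbb R^M$ such that*

$$\Delta_{\rm iid}(\Lambda)\le CK,\qquad\Delta_{\rm seq}(\Lambda)\ge c\sqrt{nK}.$$

*(b) For every integer $1\le D\le\sqrt n$ there are $M\le24n^9$ and a finite set $\Lambda\subseteq B$ such that*

$$\Delta_{\rm iid}(\Lambda)\le C\ln n,\qquad\Delta_{\rm iid}(\operatorname{conv}\Lambda)\le CD^{2/3}\ln n,$$

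$$\Delta_{\rm seq}(\operatorname{conv}\Lambda)\ge\Delta_{\rm seq}(\Lambda)\ge cD.$$

Let $\Phi(n,\kappa)$ be the supremum of $\Delta_{\rm seq}(\Lambda)$ over all $M$ and all compact $\Lambda\subseteq B$ with $\Delta_{\rm iid}(\Lambda)\le\kappa$. Define $\Phi_{\rm c}$ and $\Phi_{\rm ch}$ by restricting the supremum to convex sets and to convex hereditary sets, respectively.

**Corollary 1.** *There is a universal constant $C_0$ such that, for $C_0\ln n\le\kappa\le n$ and $\psi=\max\{\kappa,\min(\kappa^{3/2},\sqrt n)\}$,*

$$c\sqrt{n\kappa}\le\Phi\le C\sqrt{n\kappa},\qquad\frac{c\,\psi}{(\ln n)^{3/2}}\le\Phi_{\rm c}\le C\psi(\ln n)^2,\qquad c\kappa\le\Phi_{\rm ch}\le C\kappa\ln n.$$

Take $D=\lfloor\sqrt n\rfloor$ in Theorem 3(b). The optimal i.i.d. rate over the resulting polytope is $O(n^{-2/3}\ln n)$. Yet no regret bound that is uniform over all sequences can yield a rate better than $cn^{-1/2}$. The faster estimator also uses exponential weights, but its prior depends on all the covariates in the sample.

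### 3.2 Results in Non-IID Settings

Section 2.3 of [3] considers the model $Y_t=f(X_t)+\varepsilon_t$, with stationary covariates and martingale difference errors independent of them. When $|Y_t|\le1$, the argument given there turns any regret bound $\Delta$ into

$$\frac1n\sum_{t=1}^nE(\hat y_t-f(X_t))^2\le\min_{\lambda\in\Lambda}\|F_\lambda-f\|^2+\frac\Delta n.$$

Theorems 1 and 2 thus apply in this model, with no mixing condition. The lower bounds of Theorem 3 hold there too.

**Proposition 2.** *Let $\Lambda$ be one of the finite sets constructed for Theorem 3, with $D=\lfloor\sqrt{nK}\rfloor$ in case (a). For every forecaster there are $\lambda\in\Lambda$, a stationary ergodic process $(X_t)$, and centered i.i.d. errors $(\varepsilon_t)$ independent of it, such that $Y_t=F_\lambda(X_t)+\varepsilon_t\in[-1,1]$ and*

$$\sum_{t=1}^nE(\hat y_t-F_\lambda(X_t))^2\ge D/640.$$

Dependence among the covariates is therefore enough to produce the polynomial gaps, even in a correctly specified model.

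## 4 Appendix I: Cumulative Loss Bounds

The function $e^{-u^2/8}$ is concave on $[-2,2]$. The telescoping argument of [3, Lemma 1], followed by Jensen's inequality, gives for every sequence and every probability $Q$

$$\sum_{t=1}^n(y_t-G_{t-1}(x_t))^2\le-8\ln\sum_\theta\Pi(\theta)e^{-C_n([F_\theta])/8}\le E_QC_n([F_\theta])+8\,\mathrm{KL}(Q\|\Pi).\tag{4}$$

Let $v(Q)$ be the maximum of $\operatorname{Var}_QF_\theta(x)$ over $x$ in the cube. For $A\subseteq\mathbb R^M$ define

$$R(A)=\inf_\Pi\ \sup_{\lambda\in A}\ \inf_{Q:\,E_Q\theta=\lambda}\big\{n\,v(Q)+8\,\mathrm{KL}(Q\|\Pi)\big\},$$

where $\Pi$ ranges over finitely supported priors.

**Lemma 1.** *If $\Lambda\subseteq A+\epsilon B$ with $\epsilon\le1$, then $\Delta_{\rm seq}(\Lambda)\le R(A)+5n\epsilon$.*

**Proof.** Given $\lambda\in\Lambda$, choose $\lambda'\in A$ within $\ell_1$ distance $\epsilon$, and let $Q$ have mean $\lambda'$. Clipping does not increase the loss, so

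$$E_QC_n([F_\theta])\le C_n(F_{\lambda'})+nv(Q)\le C_n(F_\lambda)+n(4\epsilon+\epsilon^2)+nv(Q).$$

Now apply (4). ∎

Part (c) of the next lemma is a form of Maurey's argument with a nonuniform prior. Compare [8], and the relative entropy bounds of [10].

**Lemma 2.** *(a) $R(A+A')\le R(A)+R(A')$, and $R(A_1\cup\dots\cup A_L)\le\max_lR(A_l)+8\ln L$.*

*(b) If $A=\{u_0+\sum_{i=1}^rb_iu_i:|b_i|\le1\}$, with $\|u_i\|_1\le2$ for $i\ge1$, then $R(A)\le Cr\ln n$.*

*(c) Let $w>0$, $K\ge1$, and $\mu\ge0$ with $\|\mu\|_1\le we^K$. If $A=\{\lambda:\|\lambda\|_1\le w,\ |\lambda|\le\mu\}$, then $R(A)\le33w\sqrt{nK}$.*

**Proof.** (a) For sums, convolve the priors and convolve the laws $Q$. Variances add, and divergence is subadditive. For unions, average the priors.

(b) Round each $b_i$, independently and without bias, to a neighboring multiple of $1/n$. The variance is at most $r/n^2$. The divergence from the prior induced by the uniform law on the grid is at most $r\ln(2n+1)$.

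(c) Choose a probability vector $\pi$ with $\mu\le we^K\pi$. Put $a=\sqrt{K/n}$, $m=\lceil w/a\rceil$ and $p=w/(ma)\le1$. Let $\Pi_1$ give mass $p\pi_j/4$ to each of $\pm ae_j$, and mass $1-p/2$ to $0$. Let $Q_1$ give mass $|\lambda_j|/(ma)$ to $a\operatorname{sign}(\lambda_j)e_j$, and its remaining mass to $0$.

The nonzero points have $Q_1$-mass at most $p$, and their likelihood ratios are at most $4e^K$. Hence

$$\mathrm{KL}(Q_1\|\Pi_1)\le p\ln(4e^K)-\ln(1-p/2)\le4pK.$$

Let $Q$ and $\Pi$ be the $m$-fold convolutions. Then $Q$ has mean $\lambda$, $v(Q)\le mpa^2=wa$, and $\mathrm{KL}(Q\|\Pi)\le4wK/a$. Finally, $nwa+32wK/a=33w\sqrt{nK}$. ∎

## 5 Appendix II: Proof of Proposition 1

Two elementary facts are used here and in the later appendices. For laws on $\{-1,1\}$ with means $u$ and $u_0$, where $|u_0|\le1/2$, the divergences of the first from the second satisfy

$$\mathrm{KL}\le\chi^2=\frac{(u-u_0)^2}{1-u_0^2}\le\tfrac43(u-u_0)^2.\tag{5}$$

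Next, suppose that a real parameter takes two equally likely values at distance $d$, with data densities $p_0,p_1$ and affinity $\alpha=\int\sqrt{p_0p_1}$. By the Cauchy–Schwarz inequality, the Bayes risk for squared error satisfies

$$\frac{d^2}2\int\frac{p_0p_1}{p_0+p_1}\ge\frac{d^2\alpha^2}4.\tag{6}$$

Call a linear map $U$ a *contraction* if $\|U\lambda\|_1\le\|\lambda\|_1$ for all $\lambda$.

**Lemma 3.** *If $U$ is a contraction and the compact set $\Lambda'\subseteq B$ is contained in $U\Lambda+\epsilon B$, then $\Delta_{\rm iid}(\Lambda')\le\Delta_{\rm iid}(\Lambda)+4n\epsilon$.*

**Proof.** The adjoint $U^*$ maps cube to cube, and $\langle U\lambda,z\rangle=\langle\lambda,U^*z\rangle$. An estimator for $\Lambda$, applied to the covariates $U^*z$, therefore competes with $U\Lambda$. The loss is $4$-Lipschitz for predictions in $[-1,1]$, which gives the extra term. ∎

The next lemma is a finite version of the disjointification arguments used in the theory of $L_1$; see Rosenthal [17]. Write $|\lambda|(J)=\sum_{j\in J}|\lambda_j|$.

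**Lemma 4.** *Let $N\ge2$ be an integer and $w>0$. Suppose that for every $\mu\ge0$ with $\|\mu\|_1\le N^7$, some $\lambda\in\Lambda$ has $\|(|\lambda|-\mu)_+\|_1\ge w$. Then there is a contraction $U:\mathbb R^M\to\mathbb R^N$ with $we_i\in U\Lambda+(2/N)B$ for every $i$.*

**Proof.** Choose $\lambda^1,\dots,\lambda^{N^3}\in\Lambda$ successively, applying the hypothesis at step $i$ to $\mu^i=N^4\sum_{l<i}|\lambda^l|$. Put $J_i=\{j:|\lambda^i_j|>\mu^i_j\}$. Then $|\lambda^i|(J_i)\ge w$, while $|\lambda^i|(J_l)\le N^{-4}$ for $l>i$. The sets $A_i=J_i\setminus\bigcup_{l>i}J_l$ are disjoint, and $|\lambda^i|(A_i)\ge w-1/N$.

By disjointness, $\sum_{i\ne l}|\lambda^i|(A_l)\le N^3$. A uniformly random set of $N$ indices contains a given pair with probability at most $N^{-4}$. Some such set $I$ therefore has

$$\sum_{i,l\in I,\ i\ne l}|\lambda^i|(A_l)\le1/N.$$

For $i\in I$ define $(U\lambda)_i=c_i\sum_{j\in A_i}\operatorname{sign}(\lambda^i_j)\lambda_j$, choosing $c_i\in[0,1]$ so that $(U\lambda^i)_i=\min\{w,|\lambda^i|(A_i)\}$. This map is a contraction, and $\|U\lambda^i-we_i\|_1\le2/N$. ∎

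We also need a version of the lower bounds of [18] that remains valid for very small coefficients.

**Lemma 5.** *Let $3\ln n\le K\le n$, $L=\lceil e^K\rceil$ and $\delta=\frac12\sqrt{K/n}$. Let $0<a\le\delta$, and let $m\ge1$ be an integer with $m\delta\le1/2$. Let $\Lambda'$ consist of the $m\times L$ arrays having one entry $a$ in each row and zeros elsewhere. Then $\Delta_{\rm iid}(\Lambda')\ge nma\delta-1$.*

**Proof.** Let $X$ be uniform on $\{-1,1\}^{m\times L}$. Draw $j_1,\dots,j_m$ independently and uniformly from $\{1,\dots,L\}$, and let $Y\in\{-1,1\}$ have conditional mean $f(X)=\delta\sum_bX_{b,j_b}$. Some $\lambda\in\Lambda'$ has $\|F_\lambda-f\|^2=m(\delta-a)^2$. By Bessel's inequality, the average of $E\|\widehat F-f\|^2$ is at least the sum over $b$ of the Bayes risks for estimating $\delta e_{j_b}$ in Euclidean norm.

Fix $b$ and reveal the other indices. The Bayes risk is then $\delta^2(1-E\|p\|_2^2)$, where $p$ is the posterior of $j_b$. Let $P_0$ be the law of the sample when the $b$th term is removed from $f$, and let $Z_i$ be the likelihood ratio of $j_b=i$ with respect to $P_0$. By (5), $E_0Z_i^2\le(1+4\delta^2/3)^n\le e^{K/3}$. Consequently

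$$E\|p\|_2^2=\frac1LE_0\frac{\sum_iZ_i^2}{\sum_iZ_i}\le\frac1LE_0\Big(\sum_iZ_i^2\Big)^{1/2}\le L^{-1/2}e^{K/6}\le\frac1n.$$

The average excess risk is thus at least $m\{\delta^2-\delta^2/n-(\delta-a)^2\}\ge ma\delta-1/n$. ∎

**Proof of Proposition 1.** Write $\tau=\tau(K)$, which we may assume positive. Take $L$ and $\delta$ as in Lemma 5, and put $N=L^2$. Since $K\ge3\ln8$, we have $N^7\le(2e^K)^{14}\le e^{16K}$. Lemma 4 therefore applies to every $w\in(0,\tau]$. Also $8n/N\le1$.

Take $m=1$ and $a=w=\min(\tau,\delta)$, and keep only the first $L$ coordinates of $U$. Lemmas 3 and 5 give

$$n\delta\min(\tau,\delta)\le\Delta_{\rm iid}(\Lambda)+2\le2k.\tag{7}$$

This is the first assertion.

Now let $\Lambda$ be convex. If $\tau\le2\delta$, then (7) gives $n\delta\tau\le4k$. Otherwise take $m=\lfloor\tau/(2\delta)\rfloor\ge\tau/(4\delta)$, $a=\delta$ and $w=m\delta\le\tau/2\le1/2$. Here $m\le\sqrt n\le L$, so we can keep the first $mL$ coordinates of $U$. Each array in Lemma 5 is an average of $m$ of the vectors $we_i$, and by convexity it lies in $U\Lambda+(2/N)B$. Lemmas 3 and 5 give $nm\delta^2\le2k$, so $n\delta\tau\le8k$. In both cases $\tau\sqrt{nK}\le16k$. ∎

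## 6 Appendix III: Proofs of Theorems 1 and 2

To *truncate $\lambda$ at $\mu$* means to replace each $\lambda_j$ by $\operatorname{sign}(\lambda_j)\min(|\lambda_j|,\mu_j)$.

**Proof of Theorem 1(a).** Put $K=9k+3\ln n$. If $K>n$, the point mass at $0$ has regret at most $n\le\sqrt{nK}$. Otherwise, since $K>8k$, Proposition 1 gives $\tau(K)\le\frac12\sqrt{K/n}$. Truncate every $\lambda\in\Lambda$ at a minimizer in (3). Lemma 1 and Lemma 2(c), with $w=1$, yield

$$\Delta_{\rm seq}(\Lambda)\le33\sqrt{16nK}+\tfrac52\sqrt{nK}.\qquad∎$$

The convex case requires two more lemmas. The first reduces the problem to vectors dominated by a vector whose mass is polynomial in $n$.

**Lemma 6.** *There is $\mu_0\ge0$ with $\|\mu_0\|_1\le n^{48}$ such that the truncations $\lambda^\circ$ at $\mu_0$ of the vectors $\lambda\in\Lambda$, and the set $\Lambda^\circ$ that they form, satisfy*

$$\|\lambda-\lambda^\circ\|_1\le\frac T{\sqrt{n\ln n}},\qquad\Delta_{\rm seq}(\Lambda)\le R(\Lambda^\circ)+CT\ln n.$$

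**Proof.** Put $K_i=2^i\cdot3\ln n$, and let $I\le\log_2n$ be the largest index with $K_I\le n$. Let $\mu_i$ be the coordinatewise maximum of minimizers in (3) for $K_0,\dots,K_i$. Then $\|\mu_0\|_1\le n^{48}$ and $\|\mu_i\|_1\le2e^{16K_i}$.

Let $\lambda^{(i)}$ be the truncation of $\lambda$ at $\mu_i$, and put $w_i=T/\sqrt{nK_i}\ge1/n$. The definition of $T$ gives $\|\lambda-\lambda^{(i)}\|_1\le w_i$. For $i<I$, the increment $\lambda^{(i+1)}-\lambda^{(i)}$ has norm at most $w_i$, and its absolute value is at most $\mu_{i+1}$. Moreover,

$$\|\mu_{i+1}\|_1\le2e^{32K_i}\le w_ie^{33K_i}.$$

By Lemma 2(c), the set $A_i$ of these increments has $R(A_i)\le CT$. Since $K_I>n/2$,

$$\Lambda\subseteq\Lambda^\circ+A_0+\dots+A_{I-1}+\min(1,2T/n)B.$$

Apply Lemmas 1 and 2(a). ∎

The second lemma places a convex set near a parallelotope of low dimension. It combines a local packing argument, as in [20], with the classical choice of a maximal determinant; see [1]. Krieg, Novak and Ullrich [11] prove related inequalities between widths of convex sets, in which an exponent $3/2$ also occurs.

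**Lemma 7.** *Let $\Lambda$ be convex and $r=\lceil k\ln n\rceil$. There are $p<r$ and $\lambda^0,\dots,\lambda^p\in\Lambda$ such that*

$$\Lambda\subseteq A+\rho B,\qquad A=\Big\{\lambda^0+\sum_{i=1}^pb_i(\lambda^i-\lambda^0):|b_i|\le1\Big\},\qquad\rho=\frac{Ck^{3/2}\ln n}{\sqrt n}.$$

**Proof.** Fix $\lambda^0\in\Lambda$. Let $d_0=1$, and for $p\ge1$ let

$$d_p=\max\big|\det(\langle\lambda^i-\lambda^0,x_l\rangle)_{i,l\le p}\big|,$$

the maximum being over $\lambda^1,\dots,\lambda^p\in\Lambda$ and $x_1,\dots,x_p$ in the cube.

We first show that $d_r\le\rho^r$. Assume $d_r>0$, and take a maximizing configuration, whose points $x_l$ are necessarily distinct. Equip $\mathbb R^r$ with the norm $r^{-1/2}\|\cdot\|_2$, and consider the convex set

$$\Theta=\{(\langle\lambda,x_l/2\rangle)_{l\le r}:\lambda\in\Lambda\}\subseteq[-\tfrac12,\tfrac12]^r.$$

Let $X$ be uniform on the points $x_l/2$. For $\theta\in\Theta$, let $Y\in\{-1,1\}$ have mean $\theta_l$ at $x_l/2$. Under these laws the minimum in (1) is zero.

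Put $\epsilon^2=2k/n$. Suppose that $N$ points of $\Theta$ are more than $2\epsilon$ apart and lie within $4\epsilon$ of some $\theta^0\in\Theta$. By (5), their sample laws have divergence at most $\frac43\cdot16n\epsilon^2\le43k$ from that of $\theta^0$. If $\ln N\ge88k$, Fano's inequality shows that every test among them has average error at least $1/2$. Then $\Delta_{\rm iid}(\Lambda)\ge n\epsilon^2/2=k$, which is impossible. Hence $N<e^{88k}$.

For any $u\ge2\epsilon$ we may shrink $\Theta$ towards $\theta^0$ by the factor $2\epsilon/u$. It follows that the points of $\Theta$ within $2u$ of $\theta^0$ are covered by at most $e^{88k}$ balls of radius $u$ centered in $\Theta$. The diameter of $\Theta$ is at most one. After at most $\ln n$ halvings of the radius, $\Theta$ is therefore covered by at most $e^{88r}$ balls of radius $2\epsilon$, each of volume at most $(9\epsilon)^r$. On the other hand, $\Theta$ contains a simplex of volume $2^{-r}d_r/r!$. Thus $d_r^{1/r}\le Cr\epsilon\le\rho$, for a suitable constant in $\rho$.

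Let $p+1\le r$ be the smallest positive index with $d_{p+1}\le\rho^{p+1}$. Then $d_p>0$ and $d_{p+1}\le\rho d_p$. Take a maximizing configuration for $d_p$. Given $\lambda\in\Lambda$, choose $b_1,\dots,b_p$ so that

$$h=\lambda-\lambda^0-\sum_{i=1}^pb_i(\lambda^i-\lambda^0)$$

is orthogonal to $x_1,\dots,x_p$. Cramer's rule and maximality give $|b_i|\le1$. Adjoining $\lambda$ and any point $x$ of the cube to the configuration produces a determinant of absolute value $d_p|\langle h,x\rangle|$. Hence $\|h\|_1\le d_{p+1}/d_p\le\rho$. ∎

**Proof of Theorem 1(b).** Proposition 1 gives $T\le17k$. By Lemma 6, it suffices to show that $R(\Lambda^\circ)\le C(\ln n)^2\min(k^{3/2},\sqrt n)$. Lemma 2(c), with $w=1$, gives $R(\Lambda^\circ)\le C\sqrt{n\ln n}$.

For the other bound, use Lemmas 6 and 7 to write each $\lambda^\circ$ as $u+h$, with $u\in A$ and

$$\|h\|_1\le w:=\rho+\frac T{\sqrt{n\ln n}},\qquad|h|\le\mu_0+|\lambda^0|+\sum_{i=1}^p|\lambda^i-\lambda^0|.$$

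The dominating vector does not depend on $\lambda$. Since $k\le n+1$ and $w\ge1/n$, its mass is at most $n^{49}\le wn^{50}$. The three parts of Lemma 2 now give

$$R(\Lambda^\circ)\le Cr\ln n+Cw\sqrt{n\ln n}\le Ck(\ln n)^2+C(k\ln n)^{3/2}\le Ck^{3/2}(\ln n)^2.\qquad∎$$

**Proof of Theorem 2.** We begin with the bounds on $S$ and $T$. Let $\lambda$ attain $S$. Go through its coordinates in order, closing a group whenever the sum of $\min(1,\sqrt n|\lambda_j|)$ over the current group reaches one. If $m$ groups are closed, then $S\le2m+1$. Each has $\ell_1$ mass at least $n^{-1/2}$, so $m\le\sqrt n$.

Suppose $m\ge1$, and put $a=1/(2\sqrt n)$. Taking signed and rescaled sums over the groups, as in Lemma 4, gives a contraction $U$ with $U\lambda=(a,\dots,a)$. Since $\Lambda$ is hereditary, $U\Lambda$ contains $\{0,a\}^m$.

For this last set, take $X$ uniform on $\{-1,1\}^m$, and $Y\in\{-1,1\}$ with mean $\langle\theta,X\rangle\in[-\frac12,\frac12]$, where $\theta$ is uniform on $\{0,a\}^m$. By (5), the sample laws for two values of $\theta$ differing in one coordinate have divergence at most $1/3$. Their affinity thus satisfies $\alpha^2\ge e^{-1/3}\ge1/2$. Bessel's inequality, (6) and Lemma 3 give $\Delta_{\rm iid}(\Lambda)\ge nma^2/8=m/32$. Hence $S\le64k$, which also holds if $m=0$. In the convex case, Proposition 1 gives $T\le17k$.

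For the regret bounds, let $K\ge\ln n$ and $\|\mu\|_1\le e^K$, and consider

$$A=\Big\{\lambda\in B:|\lambda|\le\mu,\ \sum_j\min(1,\sqrt n|\lambda_j|)\le S\Big\}.$$

A vector in $A$ has at most $S$ coordinates larger than $n^{-1/2}$ in absolute value. They lie in $\{j:\mu_j>n^{-1/2}\}$, a set of size at most $\sqrt ne^K$. There are thus at most $e^{2KS}$ possible supports for these large parts. By Lemma 2(a) and (b), they form a set with $R\le CSK$.

The remaining parts have norm at most $w=(1+S)/\sqrt n$, and $\|\mu\|_1\le we^{2K}$. By Lemma 2(c), they form a set with $R\le C(1+S)\sqrt K$. Therefore $R(A)\le C(1+S)K$.

For (a), take $\mu=(1,\dots,1)$ and $K=\ln(nM)$, and apply Lemma 1. For (b), take $\mu=\mu_0$ and $K=48\ln n$. Then $\Lambda^\circ\subseteq A$, and Lemma 6 applies. ∎

## 7 Appendix IV: Proofs of the Results of Section 3

Fix an integer $1\le D\le n$, and put $\gamma=\sqrt{D/(40n)}$. Let $V$ be the set of sign sequences of length less than $D$, viewed as the nodes of a binary tree. Write $s^i$ for the first $i$ entries of a sequence $s$.

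A *tree system* consists of vectors $u_0$ and $g_v$ in $\mathbb R^M$ and points $x_v$ of the cube, for $v\in V$, such that for every $s\in\{-1,1\}^D$

$$\lambda_s:=u_0+\sum_{i=1}^Ds_i\,g_{s^{i-1}}\in B,\qquad\langle\lambda_s,x_{s^{i-1}}\rangle=\gamma s_i\quad(1\le i\le D).\tag{8}$$

Both examples have the form $\Lambda=\{\lambda_s\}$ for a tree system.

### 7.1 Proof of Proposition 2

The argument applies to every tree system. Repeating each point along a path is a standard device [2, 15]; we add a random phase to obtain stationarity.

Draw $s$ uniformly, and put $\ell=\lfloor n/D\rfloor$. Form a list of $D$ blocks, the $i$th consisting of $\ell$ copies of $x_{s^{i-1}}$. Repeat the list periodically, starting at a uniformly random position. For each $s$, the resulting process $(X_t)$ is stationary and ergodic.

Let the errors have density $q(u)=2\cos^2(\pi u)$ on $[-\frac12,\frac12]$, and put $Y_t=F_{\lambda_s}(X_t)+\varepsilon_t$. Then $|Y_t|\le\gamma+\frac12\le1$. The function $\sqrt q$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L_2$ norm $\pi^2$. The shifts of $q$ by $\gamma$ and $-\gamma$ therefore have affinity at least $1-2\pi^2\gamma^2$. For samples of size at most $\ell$, the affinity is at least $1-2\pi^2\ell\gamma^2\ge1/2$.

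Consider the rounds up to the first arrival at the end of the list. There are at most $n$ of them, and their expected number is at least $\ell D/2\ge n/4$. For such a round in block $i$, condition on the phase and on $s^{i-1}$. The only information available about $s_i$ consists of at most $\ell$ responses from that block. By (6), the expected squared error in estimating $\gamma s_i$ is at least $\gamma^2/4$.

The total expected error, averaged over $s$, is thus at least $n\gamma^2/16=D/640$. This bound must hold for some $s$. ∎

The total expected error equals the expected regret against $\lambda_s$. Hence every tree system satisfies

$$\Delta_{\rm seq}(\{\lambda_s\})\ge D/640.\tag{9}$$

### 7.2 An Estimator for I.I.D. Observations

Say that $v$ is *active at $x$* if $|\langle g_v,x\rangle|>n^{-2}$. Let $\Lambda_m$ be the set of averages of $m$ vectors $\lambda_s$, with repetitions allowed. The next proof uses an exchangeable prior, as in Catoni [5].

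**Lemma 8.** *If at most $N$ nodes are active at each point of the cube, then $\Delta_{\rm iid}(\Lambda_m)\le8m\ln(2(n+1)N+1)+4$.*

**Proof.** Let $X_{n+1}$ be the point at which a prediction is required, and let $W$ be the set of nodes active at one or more of $X_1,\dots,X_{n+1}$. Define $\lambda_s^W$ by deleting from the sum in (8) the terms with $s^{i-1}\notin W$. At each of the $n+1$ points, this changes the prediction by at most $Dn^{-2}\le1/n$.

The vector $\lambda_s^W$ is determined by the last node of its path in $W$, if there is one, together with the next sign. It therefore takes at most $2|W|+1$ values. Let $\Pi$ be uniform on the averages of $m$ such vectors. Compute $G_0,\dots,G_n$ with this prior, and predict $(n+1)^{-1}\sum_{t=0}^nG_t(X_{n+1})$.

Exchanging observations $t+1$ and $n+1$ changes neither $\Pi$ nor $G_t$. By Jensen's inequality, the expected loss is at most

$$\frac1{n+1}E\sum_{t=0}^n(Y_{t+1}-G_t(X_{t+1}))^2.$$

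Fix $\lambda\in\Lambda_m$. Apply (4) pathwise over $n+1$ rounds, with $Q$ the point mass at the corresponding average of vectors $\lambda_s^W$. The last display is then at most

$$E(Y-F_\lambda(X))^2+\frac4n+\frac{8m\ln(2(n+1)N+1)}{n+1}.\qquad∎$$

### 7.3 Proof of Theorem 3(a)

Let $D=\lfloor\sqrt{nK}\rfloor$. Index the coordinates by $\omega\in\{-1,1\}^V$, so that $M=2^{|V|}$. Put $x_v(\omega)=\omega_v$, and take the Riesz products

$$\lambda_s(\omega)=\frac1M\prod_{i=1}^D(1+\gamma s_i\,\omega_{s^{i-1}}).$$

These are probability vectors, and $\langle\lambda_s,x_{s^{i-1}}\rangle=\gamma s_i$. Telescoping the product gives (8), with $u_0$ uniform and

$$g_v(\omega)=\frac{\gamma\,\omega_v}M\prod_{i=1}^{|v|}(1+\gamma v_i\,\omega_{v^{i-1}}).$$

If $u\ne v$ and $|u|\le|v|$, then $g_u$ does not depend on $\omega_v$, while $g_v$ is odd in $\omega_v$. The functions $Mg_v$ are therefore orthogonal under the uniform law on $\omega$. Their squared norms are $\gamma^2(1+\gamma^2)^{|v|}\le e^{D\gamma^2}\le e^K$.

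Bessel's inequality gives $\sum_v\langle g_v,x\rangle^2\le e^K$ throughout the cube. Hence at most $n^4e^K$ nodes are active at any point. Lemma 8 with $m=1$ gives $\Delta_{\rm iid}(\Lambda)\le CK$, and (9) gives the lower bound. ∎

### 7.4 Proof of Theorem 3(b)

We need vectors $\phi_v\in\{-1,1\}^M$ that are orthogonal for nodes of different depths and satisfy $|\langle\phi_u,\phi_v\rangle|\le M/(2n^4)$ whenever $u\ne v$.

First draw independent uniform sign vectors of length $12Dn^8$, one for each node. By Hoeffding's inequality, the probability that some pair has normalized inner product exceeding $1/(2n^4)$ in absolute value is at most $4^De^{-3D/2}<1$. Fix an outcome with no such pair. Take a Hadamard matrix of order between $D$ and $2D$, and tensor each vector of depth $i$ with row $i+1$. This gives the required vectors, with $M\le24D^2n^8\le24n^9$.

Put $u_0=0$, $x_v=\phi_v$ and $g_v=\gamma\phi_v/M$. Orthogonality along each path gives the identity in (8), and also

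$$\|\lambda_s\|_1\le\sqrt M\|\lambda_s\|_2=\gamma\sqrt D\le1.$$

We thus have a tree system, and (9) gives the lower bound.

Fix $x$ in the cube, and put $z_v=\langle\phi_v,x\rangle/M$ and $H=\{v:|z_v|>n^{-2}\}$. The Gram matrix of the unit vectors $\phi_v/\sqrt M$, $v\in H$, has operator norm at most $1+|H|/(2n^4)$. Hence

$$|H|n^{-4}\le\sum_{v\in H}z_v^2\le1+\frac{|H|}{2n^4},$$

and so

$$|H|\le2n^4,\qquad\sum_{v\in H}z_v^2\le2.\tag{10}$$

Every node active at $x$ lies in $H$. Lemma 8 therefore gives $\Delta_{\rm iid}(\Lambda_m)\le Cm\ln n$. The case $m=1$ is the bound for $\Lambda$.

To pass to the convex hull we use stratified sampling, a refinement of Maurey's argument due to Makovoz [14]. Let $\lambda=\sum_sp(s)\lambda_s$ be a convex combination. Order the sequences $s$ lexicographically, and let $s(\xi)$, $0<\xi<1$, be the quantile function of $p$. For $m\le n$, draw $\xi_l$ independently and uniformly from the intervals $I_l=((l-1)/m,l/m)$. Then

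$$\theta=\frac1m\sum_{l=1}^m\lambda_{s(\xi_l)}$$

belongs to $\Lambda_m$ and has mean $\lambda$.

Write $F_{\lambda_s}(x)=\gamma\sum_vc_v(s)z_v$, where $c_v(s)=s_{|v|+1}$ if $v$ is a prefix of $s$, and $c_v(s)=0$ otherwise. In lexicographic order, $c_v$ changes value at most three times. Let $V_l$ be the set of nodes for which $c_v(s(\cdot))$ is not constant on $I_l$. Each node belongs to at most three of the sets $V_l$.

For each $s$ only $D$ of the numbers $c_v(s)$ are nonzero. By the Cauchy–Schwarz inequality,

$$\operatorname{Var}F_{\lambda_{s(\xi_l)}}(x)\le\gamma^2E\Big(\sum_{v\in V_l}c_v(s(\xi_l))z_v\Big)^2\le\gamma^2D\Big(\sum_{v\in V_l\cap H}z_v^2+Dn^{-4}\Big).$$

Summing over $l$ and using (10), we find that for every $x$ in the cube

$$\operatorname{Var}F_\theta(x)\le\frac{\gamma^2D(6+mDn^{-4})}{m^2}\le\frac{D^2}{nm^2}.$$

Under any law $P$, the best risk over $\Lambda_m$ thus exceeds the best risk over $\operatorname{conv}\Lambda$ by at most $D^2/(nm^2)$. Consequently

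$$\Delta_{\rm iid}(\operatorname{conv}\Lambda)\le Cm\ln n+D^2/m^2.$$

Take $m=\lceil D^{2/3}\rceil$. ∎

### 7.5 Proof of Corollary 1

The upper bounds follow from Theorems 1 and 2. Let $C_0\ge1$ be at least as large as the constants $C$ in Theorem 3. Part (a) of that theorem, with $K=\kappa/C_0$, gives the lower bound on $\Phi$. Part (b), with

$$D=\big\lfloor\min\{\sqrt n,\ (\kappa/(C_0\ln n))^{3/2}\}\big\rfloor,$$

gives $\Phi_{\rm c}\ge c(\ln n)^{-3/2}\min(\kappa^{3/2},\sqrt n)$.

It remains to show that $\Phi_{\rm ch}\ge\kappa/2$, since $\Phi_{\rm c}\ge\Phi_{\rm ch}$. Take $\Lambda=wB$ with $w=\kappa/(2n)$ and $M=2^n$. This set is convex and hereditary, and predicting zero shows that $\Delta_{\rm iid}\le\Delta_{\rm seq}\le2nw=\kappa$.

Index the coordinates by $\omega\in\{-1,1\}^n$, put $x_t(\omega)=\omega_t$, and choose $y_t\in\{-1,1\}$ with $y_t\hat y_t\le0$. The forecaster loses at least $n$. The vector that puts weight $w$ on the coordinate $(y_1,\dots,y_n)$ loses $n(1-w)^2\le n-\kappa/2$. ∎

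## References

[1] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. System Sci.*, vol. 74, 2008.

[2] S. Ben-David, D. Pál and S. Shalev-Shwartz, "Agnostic online learning," *Proc. COLT*, 2009.

[3] F. Bunea and A. B. Nobel, "Sequential procedures for aggregating arbitrary estimators of a conditional mean," *IEEE Trans. Inform. Theory*, vol. 54, pp. 1725–1735, 2008.

[4] O. Catoni, *Statistical Learning Theory and Stochastic Optimization*, Lecture Notes in Mathematics, vol. 1851, Springer, 2004.

[5] O. Catoni, *PAC-Bayesian Supervised Classification*, IMS Lecture Notes–Monograph Series, vol. 56, 2007.

[6] A. P. Dawid and A. Tewari, "On learnability under general stochastic processes," arXiv:2005.07605, 2020.

[7] S. Gerchinovitz, "Sparsity regret bounds for individual sequences in online linear regression," *J. Mach. Learn. Res.*, vol. 14, 2013.

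[8] S. Gerchinovitz and J. Y. Yu, "Adaptive and optimal online linear regression on $\ell^1$-balls," *Theoret. Comput. Sci.*, vol. 519, 2014.

[9] A. Juditsky and A. Nemirovski, "Functional aggregation for nonparametric regression," *Ann. Statist.*, vol. 28, pp. 681–712, 2000.

[10] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Inform. and Comput.*, vol. 132, 1997.

[11] D. Krieg, E. Novak and M. Ullrich, "On the power of adaption and randomization," arXiv:2406.07108, 2024.

[12] G. Lecué, "Empirical risk minimization is optimal for the convex aggregation problem," *Bernoulli*, vol. 19, 2013.

[13] N. Littlestone, "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[14] Y. Makovoz, "Random approximants and neural networks," *J. Approx. Theory*, vol. 85, 1996.

[15] A. Rakhlin and K. Sridharan, "Online nonparametric regression," *Proc. COLT*, 2014; arXiv:1402.2594.

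[16] A. Rakhlin, K. Sridharan and A. B. Tsybakov, "Empirical entropy, minimax regret and minimax risk," *Bernoulli*, vol. 23, pp. 789–824, 2017.

[17] H. P. Rosenthal, "On relatively disjoint families of measures, with some applications to Banach space theory," *Studia Math.*, vol. 37, 1970.

[18] A. B. Tsybakov, "Optimal rates of aggregation," *Proc. COLT*, Lecture Notes in Artificial Intelligence, vol. 2777, pp. 303–313, 2003.

[19] V. Vovk, "Competitive on-line statistics," *Internat. Statist. Rev.*, vol. 69, pp. 213–248, 2001.

[20] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.
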